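\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{specification}[theorem]{Problem specification}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\def\PopRe{\texttt{PopRe}}
\def\PrpRe{\texttt{PrpRe}}
\DeclareMathOperator{\len}{length}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{Minimizing R\'enyi-min Leakage under\\ Padding Constraints: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encryption hides the content of a file but not its length, so a server may pad its files to make them harder to recognize.
Simon, Petrui, Pinz\'on and Palamidessi showed how to compute deterministic and randomized padding schemes of minimal R\'enyi-min leakage.
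In their model the access frequencies are known, and each file has an interval of permitted sizes whose endpoints are non-decreasing along the list of files.
We give a short, self-contained proof of this result in the same model.
The optimal randomized scheme is a table of lengths of intersections of segments, and a set of files that can never be confused certifies its optimality.
The deterministic case follows from the fact that the leftmost maximum of a sliding window never moves backwards.
Both schemes are computed with a number of arithmetic operations linear in the number of permitted file--size pairs.
For $n$ files, this improves their bound for the deterministic case by a factor of $n$.
\end{abstract}

\section{Introduction}

This paper is about padding the files of a server so that an eavesdropper, who sees the size of a download and has one guess, is as unlikely as possible to name the file.

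Padding costs bandwidth, so each file may only grow by a limited amount.
The server can fix one padded size for each file (per-object padding, POP) or draw a new one at each download (per-request padding, PRP).
The main result of Simon, Petrui, Pinz\'on and Palamidessi~\cite[Section~IV and Table~I]{SPPP22} is that both problems can be solved exactly.
For $n$ files with an average of $\bar m$ permitted sizes, their algorithms \PopRe{} and \PrpRe{} have stated complexities $O(n^2\bar m)$ and $O(n\bar m)$.
The permitted sizes of each file are assumed to form an interval, with both endpoints non-decreasing from one file to the next.

Under the same assumption, we prove that both problems can be solved in $O(n\bar m)$ operations (Theorem~\ref{main}).
In each case a recurrence with one parameter defines a number, an explicit scheme holds the attacker's success to that number, and a few lines show that no scheme does better.
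No outside result is used.
Afterwards we check that our randomized scheme is exactly the output of \PrpRe{}, and we verify the recurrence of \PopRe{}, so the correctness of the two original algorithms is covered too.

\section{Related Works}

The model is due to Reed and Reiter~\cite{RR21}, who minimize Shannon leakage.
For POP they note that two files padded in the wrong order can each use the padded size of the other.
They deduce by concavity that optimal schemes are monotone, and run a dynamic program on prefixes.
Our deterministic argument carries their plan over to R\'enyi-min leakage.

The closest work is~\cite{SPPP22}.
It treats POP by an exchange argument around the most frequent file and a dynamic program with two parameters.
It treats PRP by a recursion on matrices with residual budgets, whose proof calls on a reduction obtained from the data processing inequality.
Our comparisons refer to the text of September 2022; we have not consulted later versions.

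The tools we use are classical.
POP is a case of partitioning an interval graph into cliques, each costing its largest weight, which has a polynomial dynamic program~\cite{GJQ07}.
Recurrence~\eqref{recD} appears, with a knapsack constraint on the blocks, in~\cite{JZZ22}.
Recurrence~\eqref{recT} is the textbook one for weighted interval scheduling~\cite[Section~6.1]{KT06}.
The equality between packing and covering behind Corollary~\ref{cor}(i) is known for all chordal graphs~\cite{Fra76}, and passing to partial sums is a standard way to handle interval constraints~\cite{VW62}.
We claim none of these as new.
Our contribution is the resulting proof for padding, in which the table of the scheduling recurrence supplies both the optimal channel and the attack that matches it.

\section{Problem formalization}

A server holds files $e_1,\dots,e_n$ of integer sizes $|e_1|\le\dots\le|e_n|$.
The requested file $X$ equals $e_i$ with probability $p_i$.
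The available output sizes are $Z=\{z_1<\dots<z_m\}$, and $e_i$ may be padded to $z_j$ only when $j$ lies in its \emph{window} $W_i=[l_i..r_i]$.

We identify a padding scheme $f$ with the matrix
$I_{ij}=\mathbb P(X=e_i,\ f(X)=z_j)$.
Thus a scheme is a non-negative matrix whose row $i$ sums to $p_i$ and vanishes outside $W_i$.
It is deterministic if no row has two non-zero entries.
A file with $p_i=0$ has no effect on the matrix and can be padded to $z_{l_i}$.

\subsection{Leakage function}

Call $h_j=\max_i I_{ij}$ the \emph{height} of column $j$.
The best single guess of the file succeeds with probability
\begin{equation}\label{V}
 V=h_1+\dots+h_m ,
\end{equation}
and the R\'enyi-min leakage is $\log_2(V/\max_i p_i)$~\cite{Smi09}.
So the task is to minimize $V$, which is the objective (IV.1) of~\cite{SPPP22}.
(To protect the original size instead of the file, when files of equal size have equal windows, merge them and add their frequencies.)

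\subsection{Variations of the padding problem}

In POP the scheme must be deterministic, and in PRP it is arbitrary.
For a bandwidth factor $c\ge1$, the windows are
\[
 W_i=\{j: |e_i|\le z_j\le c\,|e_i|\}.
\]
If all padded sizes are allowed, $Z$ consists of the integers permitted to at least one file.
Corollary~\ref{cor}(ii) will show that the set of original sizes does equally well.
For server identity protection, $Z$ is a list shared by several servers and chosen so that no window is empty.

\subsection{Generalization}

All these variations are instances of the following problem.
It is Specification~3 of~\cite{SPPP22} for R\'enyi-min leakage, without the normalization $l_1=1$, $l_n=r_n=m$.

\begin{specification}\label{spec}\,\\
\textbf{Input}: probabilities $p_1,\dots,p_n$ and non-empty windows $W_i=[l_i..r_i]\subseteq[1..m]$, with $l_1\le\dots\le l_n$ and $r_1\le\dots\le r_n$.\\
\textbf{Desired output}: a scheme minimizing $V$, among deterministic schemes for POP and among all schemes for PRP.
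\end{specification}

Put $\bar m=\frac1n\sum_i|W_i|$.
Columns that lie in no window are discarded, so $m\le n\bar m$.
Only entries inside the windows are output, and arithmetic operations and comparisons have unit cost.

\section{Algorithms (and proofs)}

Starting from $D_0=0$ and $T_{m+1}=0$, define, for $k=1,\dots,n$ and $j=m,\dots,1$,
\begin{align}
 D_k&=\min_{a\le k:\ l_k\le r_a}\bigl(D_{a-1}+\max(p_a,\dots,p_k)\bigr),\label{recD}\\
 T_j&=\max\bigl(\{T_{j+1}\}\cup\{p_i+T_{r_i+1}: l_i=j\}\bigr).\label{recT}
\end{align}

\begin{theorem}\label{main}
For every input of Specification~\ref{spec}, the minimum of $V$ is $D_n$ for POP and $T_1$ for PRP.
In both cases an optimal scheme can be computed in $O(n\bar m)$ operations.
\end{theorem}

\subsection{Per-object padding}

The windows of consecutive files $e_a,\dots,e_k$ intersect in $[l_k..r_a]$.
When this is non-empty, call $[a..k]$ a \emph{block}, of \emph{cost} $\max(p_a,\dots,p_k)$.
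Recurrence~\eqref{recD} tries every possible last block, so $D_n$ is the least total cost of a partition of $[1..n]$ into blocks.

\begin{proof}[Proof that the POP minimum is $D_n$]
Take a cheapest partition and send each block $[a..k]$ to column $l_k$.
Every non-zero height is the cost of a block sent to that column, so $V\le D_n$.

Conversely, take any deterministic scheme, and let $g(i)$ be the leftmost of the highest columns in $W_i$.
Row $i$ has an entry $p_i$ in $W_i$, so $h_{g(i)}\ge p_i$.
Moreover, $g$ is non-decreasing.
Indeed, if $i<k$ and $g(k)<g(i)$, then
\[
 l_i\le l_k\le g(k)<g(i)\le r_i\le r_k ,
\]
so both columns lie in both windows.
The choice of $g(i)$ then gives $h_{g(i)}>h_{g(k)}$, contradicting the choice of $g(k)$.
Hence the non-empty sets $g^{-1}(j)$ partition $[1..n]$ into blocks, and $g^{-1}(j)$ costs at most $h_j$.
Therefore $D_n\le V$.
\end{proof}

\subsection{Per-request padding}

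The points $0=T_{m+1}\le T_m\le\dots\le T_1$ cut the segment $(0,T_1]$ into disjoint, possibly empty \emph{cells} $C_j$, one for each column.
Give each file a \emph{rod} $R_i$ of length $p_i$:
\[
 C_j=(T_{j+1},\,T_j],\qquad R_i=(T_{r_i+1},\,T_{r_i+1}+p_i].
\]
To serve $e_i$, pick a uniform point of its rod and pad to $z_j$ if the point falls in $C_j$.
That is,
\begin{equation}\label{scheme}
 I_{ij}=\len(R_i\cap C_j).
\end{equation}

\begin{proof}[Proof that the PRP minimum is $T_1$]
By~\eqref{recT} we have $T_{r_i+1}+p_i\le T_{l_i}$, so the cells $C_j$ with $j\in W_i$ cover $R_i$.
Hence~\eqref{scheme} is a scheme.
Its heights satisfy $h_j\le\len(C_j)$, so $V\le T_1$.

Conversely, follow the maximizing choices in~\eqref{recT} from $j=1$.
Each step either skips a column, or collects some $p_i$ and jumps from $l_i$ to $r_i+1$.
Thus $T_1=\sum_{i\in A}p_i$ for a set $A$ of files with pairwise disjoint windows, and every scheme has
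\begin{equation}\label{lower}
 V\ge\sum_{i\in A}\sum_{j\in W_i}h_j
  \ge\sum_{i\in A}\sum_{j\in W_i}I_{ij}
  =\sum_{i\in A}p_i .
\end{equation}
Therefore $V\ge T_1$.
\end{proof}

Inequality~\eqref{lower} describes an attack: for $i\in A$, answer $e_i$ whenever the observed column is in $W_i$.
This attacker does not need to know the scheme.
Note also that the PRP proof never uses the monotonicity of the windows.

\subsection{Complexities}

For PRP, each file occurs once in~\eqref{recT}, so all the $T_j$ take $O(n+m)$ operations.
Each of the $n\bar m$ entries~\eqref{scheme} then takes $O(1)$.

For POP, evaluate~\eqref{recD} by decreasing $a$ from $k$ while $l_k\le r_a$, keeping a running maximum and recording the best $a$.
This takes $O(1)$ per block, hence $O(n^2)$ in all, which is already within the bound of~\cite{SPPP22}.

To reach $O(n\bar m)$, first keep only a most frequent file from each run of files with equal windows.
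Deleting the others cannot raise the optimum, and padding them like the kept file changes no height.
Now $l_i+r_i$ is strictly increasing, so every block $[a..k]$ satisfies
\[
 k-a\le(l_k-l_a)+(r_k-r_a)<|W_a|+|W_k| ,
\]
where the last step uses $l_k\le r_a$.
Charge each block to an endpoint $i$ with the longer window.
The other endpoint is at distance less than $2|W_i|$, so $i$ is charged at most $4|W_i|$ times.
There are thus at most $4n\bar m$ blocks, and Theorem~\ref{main} is proved.

\begin{corollary}\label{cor}
Under Specification~\ref{spec}:
\begin{enumerate}
\item[(i)] the PRP minimum of $V$ is the largest total frequency of a set of files with pairwise disjoint windows;
\item[(ii)] POP and PRP both have optimal schemes that use only the sizes $z_{l_1},\dots,z_{l_n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Inequality~\eqref{lower} holds for every set as in (i), and one such set attains $T_1$.
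For (ii), blocks are sent to columns $l_k$, and $C_j$ is empty unless $j=l_i$ for some $i$.
\end{proof}

When all integer sizes are available, $z_{l_i}=|e_i|$.
So the reduction to the original file sizes~\cite[Proposition~1]{SPPP22} follows from the theorem, and is not needed to prove it.

\section{Recovering the original algorithms}

This section is not part of the proof of Theorem~\ref{main}.
It connects that proof with the two algorithms of~\cite{SPPP22}, written in the notation of windows.

\subsection{\PopRe{}}

For a set $A$ of files, let $\opt(A)$ be the least sum of heights when only these files are padded, deterministically and with unchanged $p_i$.
Set $\opt(\emptyset)=0$, $A_{<j}=\{a\in A:r_a<j\}$ and $A_{>j}=\{a\in A:l_a>j\}$.
\PopRe{} evaluates the following recurrence on runs of consecutive files.
We check only its correctness, since~\eqref{recD} already gives a better running-time bound.

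\begin{observation}
If $e_i$ is a most frequent file of $A$, then
\[
 \opt(A)=p_i+\min_{j\in W_i}\bigl(\opt(A_{<j})+\opt(A_{>j})\bigr).
\]
\end{observation}

\begin{proof}
If $e_i$ goes to column $j$, that column has height $p_i$, and the columns to its left and right contribute at least $\opt(A_{<j})$ and $\opt(A_{>j})$.
Equality is reached by padding these two sets optimally and sending all other files to $j$.
\end{proof}

\subsection{\PrpRe{}}

\PrpRe{} starts with budgets $b_i=p_i$ and visits the columns $j=m,\dots,1$.
At column $j$ it takes the largest budget $t_j$ among files with $l_i=j$, or $t_j=0$ if there is none.
Every file with $j\in W_i$ then moves $\min(b_i,t_j)$ from its budget to $I_{ij}$.

\begin{observation}
\PrpRe{} returns the matrix~\eqref{scheme}, and is therefore optimal.
\end{observation}

\begin{proof}
We show by descending induction that, on reaching a column $j\in W_i$, the budget $b_i$ is the length of the part of $R_i$ to the right of $T_{j+1}$, namely
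\[
 b_i=\max(0,\ p_i+T_{r_i+1}-T_{j+1}).
\]
This is true when $j=r_i$.
If it holds at column $j$ for all files concerned, then $t_j=T_j-T_{j+1}$ by~\eqref{recT}.
Since $R_i$ starts at or before $T_{j+1}$, we get $\min(b_i,t_j)=\len(R_i\cap C_j)$, and the remaining budget is the length of the part of $R_i$ to the right of $T_j$.
\end{proof}

\section{Example and Comparison}

\subsection{A worked example}

Take the instance of~\cite[Figure~IV.2]{SPPP22}, with $c=1.1$ and all probabilities in percent.
Here $W_1=[1..3]$ and $W_i=[i..6]$ for $i\ge2$.

\begin{center}
\begin{tabular}{|c|cccccc|}
\hline
$i$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
$|e_i|=z_i$ & 1000 & 1050 & 1100 & 1110 & 1120 & 1140\\
$p_i$ & 22 & 5 & 23 & 12 & 18 & 20\\
$D_i$ & 22 & 22 & 23 & 35 & 41 & \textbf{43}\\
$T_i$ & \textbf{42} & 23 & 23 & 20 & 20 & 20\\
\hline
\end{tabular}
\end{center}

For POP, the blocks $[1..3]$ and $[4..6]$ give $23+20=43$, as in that figure.
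For PRP, the non-empty cells are $C_6=(0,20]$, $C_3=(20,23]$ and $C_1=(23,42]$.
The rod $R_1=(20,42]$ is split between $C_3$ and $C_1$, the rod $R_3=(0,23]$ is split between $C_6$ and $C_3$, and all other rods lie in $C_6$.
No scheme goes below $22+20=42$, because $e_1$ and $e_6$ can never be confused.

\subsection{Comparison of the proofs}

The larger saving is for PRP.
The proof in~\cite{SPPP22} generalizes the problem to arbitrary budgets, argues that filling the last column greedily is harmless, and reassembles the matrix from a smaller optimum with the help of the data processing inequality.
Formula~\eqref{scheme} and inequality~\eqref{lower} replace all of these steps.
Another route would be to rewrite PRP as a covering problem, prove the algorithm of~\cite{Fra76} correct or invoke linear programming duality, and turn the cover back into a channel.
Here the channel and the certificate come from the same numbers $T_j$, so their values agree by construction.

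For POP the earlier argument was already fairly short.
The gain is that one choice of columns, made for all files at once, reduces the problem to cutting a list.
The table of subproblems then has one index instead of two, and the complexity bound drops by a factor of $n$.

\section{Future Work}

Section~V of~\cite{SPPP22} gives heuristics that lower bandwidth or Shannon leakage among the schemes of minimal R\'enyi-min leakage.
These secondary objectives are not treated here.
For PRP, the optimal schemes are exactly those with equality in~\eqref{lower} for a fixed heaviest set $A$, and this description may help in studying them.

\section{Conclusion}

For known frequencies and monotone windows, optimal padding against a single guess comes down to two elementary problems.
Per-object padding asks for a cheapest partition of the file list into blocks, and per-request padding asks for a heaviest set of disjoint windows.
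The usual recurrences for these problems yield optimal schemes in $O(n\bar m)$ operations, with short proofs of optimality.

\end{document}
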